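# Every Rational SU(2)-Equivariant Tensor Is a Single Fusion Diagram

Claude

*Autonomous unpublished manuscript*

## Abstract

Rotation-equivariant neural networks express their multilinear operations as weighted sums of fusion diagrams, which are trivalent networks of Clebsch–Gordan tensors. A diagram with loops is itself a fixed combination of tree diagrams. We ask which combinations arise in this way, and prove that, up to an overall scalar, they are exactly the rational ones. In particular, every isotropic tensor on $\mathbb R^3$ with rational entries is proportional to one contracted product of Levi-Civita symbols. The proof builds a graph operation that adds two diagrams, using the Levi-Civita symbol alone. We then determine what can be required of the diagram. Planar diagrams suffice with spins $\{1,2\}$ or $\{\frac12,1\}$, but not with spin $1$ alone. For integer spins, a group of permutation symmetries of the tensor can act on a connected diagram exactly when every leg stabilizer is a 2-group. For fixed legs and bounded spins, the least number of vertices is comparable to the bit length of the tensor. As a consequence, we also identify all states that postselected singlet/triplet measurements prepare exactly.

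## Introduction

The Clebsch–Gordan product is the basic nonlinearity of many rotation-equivariant neural networks [1,2]. Li, Pengmei, Zheng, Thiede, Liu and Kondor [3] organize repeated Clebsch–Gordan products into *fusion diagrams*. Their fusion block evaluates a collection of diagrams and combines the results with a mixing matrix. Their universality theorem uses linear combinations of tree diagrams, whose number grows exponentially with the number of inputs.

The supplement of [3] also considers a diagram with a loop, a square with four legs, and gives two reasons for interest in it. It combines several tree diagrams in one graph, and the graph can carry a symmetry, in this case $C_4$. These observations suggest a question. **Which tensors are the value of one fusion diagram, with no sums and no adjustable weights, and which of their symmetries can that diagram display?** For given legs there are only finitely many trees, so this is a question about loops.

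Existing completeness theorems describe the *linear span* of diagrams. This is true of the first fundamental theorem of invariant theory [4], of the universality theorems in [2,3], and of the later tensor-network characterization by Zhang et al. [5]. They leave open which points of the span are individual diagrams. For example, products of Kronecker deltas span all even-order isotropic tensors, but there are only finitely many of each order.

The closest earlier work lies in quantum information. The GHZ/W and ZW calculi represent rational arithmetic and arbitrary integer tensors by single diagrams [6,7], and ZX-diagrams can be added by means of controlled states [8]. We borrow the idea of adding controlled diagrams from these works. Their generators are not rotation invariant, and the known translations send spin networks into the ZX calculus [9,10]. Our task is to build the control mechanism from Clebsch–Gordan tensors themselves. In the invariant setting, Freedman, Hastings and Shokrian Zini [11] showed that postselected singlet/triplet measurements have the power of PostBQP, and Rudolph and Virmani [12] proved computational universality without postselection. Those theorems concern computational power. To our knowledge, the set of exactly attainable tensors has not been determined.

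In this paper we determine that set: rationality is the only obstruction. We also classify the spin cutoffs for which planar diagrams suffice, characterize the symmetries that a diagram can display, and find the least size of a diagram up to a constant factor. Complete proofs are given in the supplementary material (SM). All calculations can be checked by hand.

## Background

### Invariant tensors and rationality

Let $V_j$ be the spin-$j$ irreducible representation of SU(2), realized on binary forms of degree $2j$. For positive spins $\mathbf j=(j_1,\dots,j_n)$, with $n\ge1$, write

$$\operatorname{Inv}(\mathbf j)=(V_{j_1}\otimes\cdots\otimes V_{j_n})^{\mathrm{SU}(2)}.$$

Each $V_j$ is self-dual, so an equivariant multilinear map is an invariant tensor with one leg chosen as the output. Spin-0 legs are scalar factors and are omitted.

We call a tensor **rational** if some nonzero multiple of it has rational coordinates in the monomial basis. Infinitesimal invariance is a system of rational linear equations, so $\operatorname{Inv}(\mathbf j)$ has a basis with rational coordinates. The **height** $\operatorname{ht}(T)$ of a nonzero rational tensor is its largest absolute coordinate after scaling to coprime integers.

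### Fusion diagrams

A **fusion diagram** is a finite graph with trivalent vertices and numbered open legs, whose edges carry positive spins. The three spins at each vertex obey the Clebsch–Gordan rule. Placing the Clebsch–Gordan tensor at each vertex and contracting along the edges gives the value $\langle D\rangle\in\operatorname{Inv}(\mathbf j)$.

Normalizations and edge orientations change the value only by a nonzero scalar. We therefore say that $D$ **realizes** $T\neq0$ if $\langle D\rangle$ is a nonzero multiple of $T$. A diagram is **planar** if it can be drawn in a disk without crossings, with its legs on the boundary in the prescribed order.

A **cutoff set** is a set $\Sigma=\{1,2,\dots,K\}$ or $\Sigma=\{\frac12,1,\frac32,\dots,K\}$, with $K\ge1$. A $\Sigma$-diagram has all its spins in $\Sigma$. The internal spins $0,1,2$ used in the experiments of [3] correspond to $\Sigma=\{1,2\}$.

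### Spin-1 diagrams

When all spins equal $1$, we use Cartesian coordinates. Each edge is $\delta_{ij}$ and each vertex is $\epsilon_{ijk}$, with a chosen order of its three edges. This fixes $\langle D\rangle$ exactly.

The first fundamental theorem [4] states that the invariant tensors of order $n$ are spanned by products of deltas when $n$ is even, and by one epsilon times deltas when $n$ is odd. After a common rescaling, these spanning tensors also have rational monomial coordinates. Rationality of an invariant tensor therefore means the same thing in both coordinate systems.

For four legs we write

$$[a,b,c]_{ijkl}=a\,\delta_{ij}\delta_{kl}+b\,\delta_{ik}\delta_{jl}+c\,\delta_{il}\delta_{jk}.$$

## Methods

We add two spin-1 diagrams by building a larger diagram in which exactly one of them is active.

A **cable** is an ordered pair of spin-1 edges, so it carries a $3\times3$ matrix. For $x\in\mathbb R^3$, put $\hat x_{ij}=\epsilon_{ijk}x_k$. We use the subspace

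$$W=\{\alpha I+\hat x:\ \alpha\in\mathbb R,\ x\in\mathbb R^3\}.$$

A cable is *off* in the scalar summand and *on* in the antisymmetric summand, where it transmits a vector. The construction has three parts, each a connected spin-1 diagram.

1. The **filter** is the map $\Pi(A)=2\operatorname{tr}(A)I+A-A^{\mathsf T}$. It restricts a cable to $W$ and has 8 vertices.
2. The **switch** has one ordinary leg and two cables:
$$S(x,A,B)=\epsilon_{ikm}\epsilon_{jln}\,\hat x_{ij}\,(\Pi A)_{kl}\,(\Pi B)_{mn}.\tag{1}$$
It passes the vector $x$ to one cable and forces the other to be off. It has 19 vertices.
3. The **equality vertex** $E$ consists of three switches whose ordinary legs meet at an epsilon. Their second cables are closed up by $\tau(A,B,C)=\operatorname{tr}(ABC)$, which needs only edges. The three remaining cables are either all off or all on, and in the latter case they meet in an epsilon. It has 58 vertices.

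> **Algorithm 1: Addition of diagrams**
>
> **Input:** connected spin-1 diagrams $D_1,D_2$, each with $n$ legs and $N\ge1$ vertices.
>
> **Output:** a connected spin-1 diagram $D_1\boxplus D_2$ with $116N+19n$ vertices.
>
> 1. In both diagrams, replace every edge and leg by a cable, and every vertex by $E$.
> 2. For $r=1,\dots,n$, attach the $r$th open cables of the two diagrams to a new switch.
> 3. Take the ordinary leg of that switch as the $r$th leg of the output.

The output has value $\lambda(\langle D_1\rangle+\langle D_2\rangle)$, where $\lambda\neq0$ depends only on $N$ and $n$. Repeating the operation along a balanced binary tree gives arbitrary integer combinations. The details are in Sections 1 and 2 of the SM.

## Results

### One diagram suffices

**Theorem 1.** *Let $\Sigma$ be a cutoff set containing $j_1,\dots,j_n$. For a nonzero $T\in\operatorname{Inv}(\mathbf j)$, the following are equivalent:*

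1. *$T$ is rational.*
2. *Some fusion diagram realizes $T$.*
3. *Some connected $\Sigma$-diagram realizes $T$.*

The case $\Sigma=\{1\}$ is the statement about Levi-Civita symbols in the abstract.

### Planar diagrams

**Theorem 2.** *If $\Sigma\ne\{1\}$ is a cutoff set, every nonzero rational invariant tensor with external spins in $\Sigma$ is realized by a planar $\Sigma$-diagram. For $\Sigma=\{1\}$, the tensor $[1,-1,0]$, with legs in the cyclic order $i,j,l,k$, is not even a limit of tensors realized by planar diagrams.*

The exception follows from Penrose's formula for edge colourings [13,14]. The theorem shows that the obstruction disappears as soon as spin $2$ or spin $\frac12$ is available.

### Symmetries of a diagram

Let $H\le S_n$ permute legs of equal spin. A diagram **displays** $H$ if every element of $H$ is induced by a spin-preserving automorphism of its graph.

**Theorem 3.** *Let $T$ be a nonzero rational invariant tensor with integer spins, fixed by $H$. Some connected diagram realizes $T$ and displays $H$ if and only if the stabilizer in $H$ of each leg has order a power of $2$.*

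Necessity is a classical property of trivalent graphs [15,16]. Sufficiency is the new assertion. For an equivariant map whose output leg stays fixed, a symmetry group of the inputs can be displayed exactly when it is a 2-group. Thus the $C_4$ symmetry considered in [3] can always be displayed. A cyclic symmetry among three inputs never can, although Theorem 1 realizes tensors with that symmetry.

### Size of a diagram

**Theorem 4.**

*(a) Fix a cutoff set $\Sigma$ and external spins $\mathbf j$ in $\Sigma$. Let $N(T)$ be the least number of vertices in a $\Sigma$-diagram realizing $T$. There are $c,C>0$ such that every nonzero rational $T\in\operatorname{Inv}(\mathbf j)$ satisfies*

$$c\log\operatorname{ht}(T)-C\le N(T)\le C\bigl(1+\log\operatorname{ht}(T)\bigr).$$

*The same holds for planar diagrams if $\Sigma\neq\{1\}$.*

*(b) Let $D_1,\dots,D_m$ be connected spin-1 diagrams with the same legs and with $N_i\ge1$ vertices. Let $c_i$ be nonzero integers such that $\sum_i c_i\langle D_i\rangle\ne0$. This sum is realized by one spin-1 diagram with $O\bigl(\sum_i(N_i+\log|c_i|)\bigr)$ vertices. The implied constant is absolute.*

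### Applications

**Corollary 5.** *Fix an integer cutoff set $\Sigma$ and external spins in $\Sigma$. For $0<\varepsilon<\frac12$, every real invariant tensor of norm one is within $\varepsilon$ of a multiple of one $\Sigma$-diagram with $O(\log(1/\varepsilon))$ vertices. This order is optimal in the worst case when $\dim\operatorname{Inv}(\mathbf j)\ge2$. Moreover, every continuous SO(3)-equivariant function of finitely many irreducible inputs, with irreducible output, can be approximated on compact sets using one scaled diagram per multidegree.*

**Corollary 6.** *Start with singlet pairs of qubits and perform two-qubit singlet/triplet measurements with prescribed outcomes, leaving all auxiliary qubits in singlet pairs. The states obtainable exactly, with positive probability, are precisely the rational states of total spin zero.*

**Corollary 7.** *For every cutoff set $\Sigma$, deciding whether a $\Sigma$-diagram without legs has value zero is $\mathsf{C_=P}$-complete. This remains true for planar diagrams if $\Sigma\neq\{1\}$.*

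For planar spin-1 diagrams, computing the value is already known to be $\#\mathsf P$-hard [17]. Testing it for zero is easy, however: by Penrose's formula and the four colour theorem [18], it vanishes exactly when the graph has a bridge.

## Discussion

Loops can replace all the rational weights in a combination of fusion diagrams, apart from one overall scalar. For connected spin-1 diagrams, the replacement costs a constant factor over the total size of the diagrams and their coefficients. The digits of the weights are stored in the shape of the graph. Our constants are large, and we make no claim that these diagrams are faster to evaluate or easier to train than weighted trees.

Theorem 1 also applies to O(3) when both parities are allowed on internal edges. An invariant tensor has an even number of odd-parity legs. Joining these in pairs by paths and adding the paths modulo two gives consistent parity labels on any connected diagram.

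Several questions remain. We do not know whether the theorem holds using only vertices with even spin sum, or only the vertex $(2,2,2)$, for the tensors that those vertices span. It would also be interesting to find an analogue for groups of higher rank.

# Supplementary Material

We repeatedly use the following observation. If each tensor in a network is replaced by a diagram realizing it, the value of the network is multiplied by a nonzero scalar.

## 1 Four-Leg Diagrams

The tensor $[a,b,c]$ acts on matrices by $A\mapsto a\operatorname{tr}(A)I+bA+cA^{\mathsf T}$. Its eigenvalues on scalar, antisymmetric and traceless symmetric matrices are, respectively,

$$(3a+b+c,\quad b-c,\quad b+c).\tag{2}$$

These eigenvalues determine $a,b,c$. Composing diagrams multiplies their eigenvalues. Permuting the four legs permutes $a,b,c$ arbitrarily. Transposing two edges at one vertex changes the sign of the value.

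**Lemma 1.1.** *The tensors $[0,1,-1]$, $[0,1,1]$ and $\Pi=[2,1,-1]$ are values of connected spin-1 diagrams with $2$, $4$ and $8$ vertices.*

*Proof.* We have $\epsilon_{ijm}\epsilon_{klm}=[0,1,-1]$. Permuting legs gives $Y=[-1,1,0]$, with eigenvalues $(-2,1,1)$. Compose with $Y$ three times, permuting legs between the rows of the following table.

| $X$ | Eigenvalues of $X$ | Eigenvalues of $YX$ | $YX$ |
|---|---|---|---|
| $[-1,1,0]$ | $(-2,1,1)$ | $(4,1,1)$ | $[1,1,0]$ |
| $[0,1,1]$ | $(2,0,2)$ | $(-4,0,2)$ | $[-2,1,1]$ |
| $[1,-2,1]$ | $(2,-3,-1)$ | $(-4,-3,-1)$ | $[-1,-2,1]$ |

Each row adds two vertices. A final permutation and sign change give $[2,1,-1]$. ∎

The eigenvalues of $\Pi$ are $(6,2,0)$, so its image is $W$ and its kernel is $W^\perp$.

**Lemma 1.2.** *Every invariant Cartesian tensor with rational entries is a rational combination of values of connected spin-1 diagrams, each with at least one vertex.*

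*Proof.* By the first fundamental theorem, the tensor is a combination of products of deltas and epsilons. The coefficients can be chosen rational because they solve a rational linear system. The identity $\delta_{ij}=\frac12\epsilon_{ikl}\epsilon_{jkl}$ puts vertices in every component. Now choose edges in two different components and substitute

$$[0,1,0]=\tfrac12[0,1,1]+\tfrac12[0,1,-1],$$

using the connected diagrams of Lemma 1.1. Both terms have one component fewer. Repeat until all terms are connected. ∎

## 2 Proof of the Single-Diagram Theorem

### 2.1 The switch and the equality vertex

In this section we use the orthonormal basis $I/\sqrt3,\ \hat e_1/\sqrt2,\ \hat e_2/\sqrt2,\ \hat e_3/\sqrt2$ of $W$, indexed by $0,1,2,3$. Greek indices take all four values, while $p,q,r\in\{1,2,3\}$.

**Lemma 2.1.** *The switch lies in $\mathbb R^3\otimes W\otimes W$. Its components are*

$$S_{p;q0}=S_{p;0q}=s\,\delta_{pq},\qquad S_{p;00}=S_{p;qr}=0,$$

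*where $s=4\sqrt6$. Its graph has an involution that fixes the ordinary leg and exchanges the two cables.*

*Proof.* The form $\Delta(X,A,B)=\epsilon_{ikm}\epsilon_{jln}X_{ij}A_{kl}B_{mn}$ is symmetric in its three arguments, and $\Delta(X,X,X)=6\det X$. Polarizing the identity $\det(\alpha I+\hat a)=\alpha^3+\alpha|a|^2$ gives

$$\Delta(\hat x,\ \alpha I+\hat a,\ \beta I+\hat b)=2\alpha\,x\cdot b+2\beta\,x\cdot a.$$

Together with the eigenvalues of $\Pi$, this gives the stated components. In (1), the involution exchanges $k$ with $m$, $l$ with $n$, and the two copies of the filter. ∎

**Lemma 2.2.** *The equality vertex lies in $W^{\otimes3}$. It has components $E_{000}=\kappa_0$ and $E_{pqr}=\kappa_1\epsilon_{pqr}$, with $\kappa_0\kappa_1\ne0$. All its other components vanish.*

*Proof.* By definition,

$$E_{\mu\nu\rho}=\epsilon_{pqr}\,S_{p;\mu\mu'}\,S_{q;\nu\nu'}\,S_{r;\rho\rho'}\,\tau_{\mu'\nu'\rho'}.$$

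We use the triangle identity

$$\operatorname{tr}(\hat e_p\hat e_q\hat e_r)=\epsilon_{ijp}\epsilon_{jkq}\epsilon_{kir}=\epsilon_{pqr}.\tag{3}$$

Lemma 2.1 now gives

$$E_{000}=s^3\epsilon_{pqr}\tau_{pqr}=\frac{3s^3}{\sqrt2},\qquad E_{pqr}=s^3\tau_{000}\,\epsilon_{pqr}=\frac{s^3}{\sqrt3}\,\epsilon_{pqr}.$$

Next, $E_{pq0}=s^3\epsilon_{pqr}\tau_{00r}=0$, because $\hat e_r$ is traceless. Finally, $E_{p00}=s^3\epsilon_{pqr}\tau_{0qr}=0$, because $\tau_{0qr}$ is symmetric in $q,r$. Cyclic symmetry covers the remaining components. ∎

**Lemma 2.3.** *In Algorithm 1,*

$$\langle D_1\boxplus D_2\rangle=s^n(\kappa_0\kappa_1)^N\bigl(\langle D_1\rangle+\langle D_2\rangle\bigr).$$

*Proof.* Contracting a cable sums over its index in $\{0,1,2,3\}$. Since $D_i$ is connected, Lemma 2.2 shows that in any nonzero term its cables are all off or all on. The first case contributes $\kappa_0^N$. The terms of the second case sum to $\kappa_1^N\langle D_i\rangle$. By Lemma 2.1, the outer switches force exactly one of the two diagrams to be on. Each switch passes the corresponding index to the external leg, with a factor $s$. ∎

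### 2.2 Spin-1 legs

*Proof of 1 ⇒ 3 in Theorem 1, when all $j_r=1$.* By Lemma 1.2, a nonzero multiple of $T$ is an integer combination of connected diagrams. Absorb the signs into the diagrams and repeat terms, so that every coefficient is $1$. List every term twice, which makes their number even. Then append cancelling pairs until there are $2^k$ terms. Thus

$$T\ \propto\ \sum_{i=1}^{2^k}\langle D_i\rangle.$$

Counting half-edges shows that every $D_i$ has a number of vertices congruent to $n$ modulo $2$. By (3), replacing a vertex by a triangle adds two vertices and preserves the value. We may therefore assume that all $D_i$ have the same number of vertices.

Pair the diagrams and apply Algorithm 1. The $2^{k-1}$ outputs are connected and again have equal numbers of vertices. By Lemma 2.3, all the pair sums acquire the same nonzero factor. After $k$ rounds, one connected spin-1 diagram remains, and it realizes $T$. ∎

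**Example.** The fully symmetric isotropic tensor of order four satisfies

$$2[1,1,1]=[1,1,0]+[1,1,0]+[1,0,1]+[-1,0,1].$$

Each term has a four-vertex diagram, after padding the last one. Two rounds of Algorithm 1 give a single product of Levi-Civita symbols proportional to $\delta_{ij}\delta_{kl}+\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}$.

### 2.3 Arbitrary legs

Identify $V_{1/2}\otimes V_{1/2}$ with the $2\times2$ matrices using the invariant form. The singlet becomes the scalar matrices, and the triplet becomes the span of the Pauli matrices $\sigma_i$. Define

$$\Gamma:V_1\otimes V_1\to V_{1/2}\otimes V_{1/2},\qquad \Gamma(A)=A_{ij}\sigma_i\sigma_j.$$

This map is realized by a planar diagram: two $(\frac12,\frac12,1)$ vertices joined by a spin-$\frac12$ edge. It kills traceless symmetric matrices, and

$$\Gamma(I)=3\cdot\mathbf 1,\qquad\Gamma(\hat e_k)=2\mathrm i\,\sigma_k.\tag{4}$$

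In particular, it is surjective.

*Proof of Theorem 1.* The implication 3 ⇒ 2 is immediate. For 2 ⇒ 1, each vertex tensor and each edge form spans a one-dimensional space of invariants. It can therefore be scaled to have rational coordinates, and contraction preserves this property.

For 1 ⇒ 3, multiplication of binary forms gives surjections

$$V_1^{\otimes j}\to V_j\quad(j\in\mathbb Z),\qquad V_{1/2}\otimes V_1^{\otimes(j-1/2)}\to V_j\quad(j\notin\mathbb Z).$$

Each is realized by a *ladder*, the tree that multiplies by one quadratic form at a time. Its spins belong to $\Sigma$.

Since $T\ne0$ is fixed by $-1\in\mathrm{SU}(2)$, the number of half-integer legs is even. Pair the spin-$\frac12$ inputs of their ladders and precede each pair by $\Gamma$. We obtain a $\Sigma$-diagram for a surjective equivariant map

$$\Phi:V_1^{\otimes m}\to V_{j_1}\otimes\cdots\otimes V_{j_n}.$$

By complete reducibility, $\Phi$ is surjective on invariants. Since $\Phi$ is rational, $T$ has a nonzero rational invariant preimage. Realize that preimage by Section 2.2 and attach $\Phi$. The result is connected and realizes $T$. ∎

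## 3 Planar Diagrams

We construct planar diagrams that realize a crossing. Two operations on four-leg diagrams preserve planarity: stacking and a quarter turn. Our use of them is analogous to the series and parallel constructions for the Tutte polynomial [19].

Draw $[a,b,c]_{ijkl}$ with $i,j$ at the top and $k,l$ at the bottom, both from left to right. A quarter turn exchanges $a$ and $b$. When the eigenvalues (2) are proportional to $(u,v,1)$, denote the tensor by $(u,v)$. Stacking is then coordinatewise multiplication. By (2), the quarter turn is

$$F(u,v)=\left(\frac{2u+6v+10}{2u-3v+1},\ \frac{2u+3v-5}{2u-3v+1}\right).$$

In particular,

$$F(u,1)=\Bigl(\frac{u+8}{u-1},1\Bigr),\qquad F(u,-1)=\Bigl(1,\frac{u-4}{u+2}\Bigr),\qquad F(1,v)=\Bigl(\frac{4+2v}{1-v},-1\Bigr).$$

The crossing $[0,0,1]$ is $(1,-1)$.

**Lemma 3.1.** *A planar $\{1,2\}$-diagram realizes the crossing of two spin-1 edges.*

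*Proof.* The projections of $V_1\otimes V_1$ onto spins $1$ and $2$ are planar two-vertex diagrams, proportional to $[0,1,-1]$ and $[-2,3,3]$. Their quarter turns are

$$r_1=(-2,-1),\qquad r_2=(10,-5).$$

Using spin $1$ alone, we obtain

$$F(r_1^3)=(1,2),\qquad F(r_1^4)=(\tfrac85,1),\qquad F\bigl(r_1^2\cdot(\tfrac85,1)\bigr)=(\tfrac83,1).\tag{5}$$

Each row of the next table uses only $r_1$, $r_2$, (5) and the preceding rows.

| Construction | Result |
|---|---|
| $F(r_2r_1^2)=F(40,-5)$ | $(\frac58,\frac58)$ |
| $(\frac58,\frac58)(\frac85,1)$ | $(1,\frac58)$ |
| $F\bigl((1,\frac58)(1,2)^3\bigr)=F(1,5)$ | $(-\frac72,-1)$ |
| $F\bigl((1,2)^3\bigr)=F(1,8)$ | $(-\frac{20}7,-1)$ |
| $F\bigl((-\frac72,-1)(-\frac{20}7,-1)\bigr)=F(10,1)$ | $(2,1)$ |
| $F(1,\frac58)$ | $(14,-1)$ |
| $F\bigl((14,-1)(2,1)\bigr)$ | $(1,\frac45)$ |
| $(1,\frac45)(1,\frac58)$ | $(1,\frac12)$ |
| $F\bigl((1,\frac45)(1,\frac12)\bigr)=F(1,\frac25)$ | $(8,-1)$ |
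| $F\bigl((1,\frac45)(1,\frac12)^2\bigr)=F(1,\frac15)$ | $(\frac{11}2,-1)$ |
| $F\bigl(r_1\cdot(\frac{11}2,-1)\bigr)=F(-11,1)$ | $(\frac14,1)$ |
| $(8,-1)(2,1)(\frac14,1)^2$ | $(1,-1)$ |

The last row is the crossing. ∎

**Lemma 3.2.** *A planar $\{\frac12,1\}$-diagram realizes the crossing of two spin-$\frac12$ edges.*

*Proof.* Describe an invariant operator on $V_{1/2}\otimes V_{1/2}$ by the ratio $t$ of its singlet eigenvalue to its triplet eigenvalue. Stacking multiplies ratios. The quarter turn is an invertible linear map. It exchanges the identity ($t=1$) with the singlet projection ($t=\infty$) and fixes the crossing ($t=-1$). It therefore acts by the Möbius transformation

$$f(t)=\frac{t+3}{t-1}.$$

The triplet projection has $t=0$, so $f(0)=-3$ is available.

Give the $2\times2$ matrices the inner product $\frac12\operatorname{tr}(A^\dagger B)$. By (4), $\Gamma\Gamma^\dagger$ has eigenvalues $3$ on the singlet and $2$ on the triplet. The mirror image of the diagram for $\Gamma$ realizes $\Gamma^\dagger$. Hence a planar spin-1 diagram $X=(u,v)$ gives a planar diagram $\Gamma X\Gamma^\dagger$ with $t=3u/(2v)$.

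The identity gives $t=\frac32$. By (5), we may also take $X=(\frac83,2)$ and $X=(\frac83,8)$, which give $t=2$ and $t=\frac12$. We now obtain, in turn,

$$f(\tfrac12)=-7,\qquad f(-7\cdot2)=\tfrac{11}{15},\qquad f(-3\cdot\tfrac32)=\tfrac3{11},\qquad f(\tfrac{11}{15}\cdot\tfrac3{11})=-4.$$

Finally, $-4\cdot(\frac12)^2=-1$. ∎

*Proof of Theorem 2.* Take the diagram of Section 2.3. Draw its ladders without crossings near the boundary of the disk, and draw the rest inside in general position. Every crossing involves only spins $\frac12$ and $1$.

If $\Sigma\ne\{1\}$ consists of integers, replace each crossing using Lemma 3.1. If $\frac12\in\Sigma$, first replace each spin-1 edge near a crossing by the composite $V_1\to V_{1/2}\otimes V_{1/2}\to V_1$. This is a nonzero multiple of the identity. Draw it so that only its two spin-$\frac12$ strands pass through the crossing, and then use Lemma 3.2.

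For $\Sigma=\{1\}$ we use Penrose's formula [13,14]. It states that a plane spin-1 diagram without legs, with $N$ vertices all oriented counterclockwise, has value $(-1)^{N/2}$ times its number of proper 3-edge-colourings. A circle without vertices has three colourings.

Suppose that a planar diagram, oriented in this way, has value $[a,b,c]$. Its two closures without crossings have values $3(3a+b+c)$ and $3(a+3b+c)$. They have the same number of vertices, so

$$(3a+b+c)(a+3b+c)\ge0.$$

For $[1,-1,0]$ the two factors have ratio $-1$. This ratio is unchanged by scaling and is continuous near $[1,-1,0]$, so that tensor cannot be a limit. ∎

## 4 Symmetric Diagrams

Theorem 1 lets us choose cable operations with exactly the entries we want. Put

$$w_0=I,\quad w_p=\hat e_p,\qquad w^0=I/3,\quad w^p=\hat e_p/2.$$

These are dual rational bases of $W$. Consider a nonzero rotation-invariant array with rational entries and indices in $\{0,1,2,3\}$, each index declared outgoing or incoming. Use $w_\mu$ for outgoing indices and $w^\mu$ for incoming ones. This gives a rational invariant Cartesian tensor, so a connected spin-1 diagram realizes it. Joining an outgoing cable to an incoming cable sums over their common index.

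**Definition 4.1.** Let $T$ be an invariant Cartesian tensor with rational entries. Its **controlled version** $T^\bullet$ has entries $T^\bullet_{0\cdots0}=1$ and $T^\bullet_{p_1\cdots p_n}=T_{p_1\cdots p_n}$. Its cables are outgoing unless stated otherwise. The **merge** $M$ has one outgoing and two incoming cables, with entries $M_{0;00}=1$ and $M_{p;q0}=M_{p;0q}=\delta_{pq}$. All other entries of these arrays vanish.

**Lemma 4.2.** *Take $T_1^\bullet,\dots,T_m^\bullet$, each with $n$ cables. For each $x\in\{1,\dots,n\}$, combine their $x$th cables by any rooted binary tree of merges, and attach an epsilon to the root cable. The resulting tensor is $2^n\sum_iT_i$.*

*Proof.* The epsilon sends $w_0$ to $0$ and $w_p$ to $2e_p$, so each root must be on. Exactly one leaf of each tree is then on. Each $T_i^\bullet$ is entirely on or entirely off, so this leaf belongs to the same $T_i^\bullet$ in every tree. ∎

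**Lemma 4.3.** *Some connected spin-1 diagram realizing $M$ has an involution that fixes both legs of its outgoing cable and exchanges its incoming cables.*

*Proof.* Let $\pi$ be this permutation of the six legs, and let $D$ be a connected diagram realizing $M$. The relabelled diagram $\pi D$ has the same value, so $D\boxplus\pi D$ realizes $M$ by Lemma 2.3.

In this diagram, switch $r$ is attached to cable $r$ of the first copy of $D$ and to cable $\pi(r)$ of the second. Exchange the two copies, and send switch $r$ to switch $\pi(r)$ by the involution of Lemma 2.1. This is the required automorphism. ∎

*Proof of Theorem 3.* For necessity, let an automorphism of odd prime order fix a leg of a connected diagram. If it fixes one half-edge at a vertex, it permutes the other two, and so fixes both. By connectivity it is the identity, a contradiction. Cauchy's theorem shows that the automorphisms fixing the leg form a 2-group. The stabilizer of that leg in $H$ is a quotient of a subgroup of this group.

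For sufficiency, we first reduce to spin $1$. Use identical ladders for legs of equal spin, and let $H$ permute these ladders without changing the order of their inputs. Lift $T$ as in Section 2.3 and average the lift over $H$. The result is a rational $H$-invariant lift. Each new leg has the same stabilizer as the old leg of its ladder. We may therefore assume that $T$ is Cartesian with rational entries.

Next we construct rooted binary trees $\mathcal T_x$, one for each leg $x$, with leaf set $H$. We require that left multiplication by $h$ carries $\mathcal T_x$ to $\mathcal T_{hx}$.

Choose a representative $x$ of each orbit, and let $P$ be its stabilizer. Since $P$ is a 2-group, it has a chain $1=P_0<\dots<P_k=P$ in which every index is $2$. Write $H=Pg_1\sqcup\dots\sqcup Pg_m$. The sets

$$aP_tg_i\quad(a\in P,\ 0\le t\le k,\ 1\le i\le m),\qquad Pg_1\cup\dots\cup Pg_i\quad(2\le i\le m),$$

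ordered by inclusion, form a rooted binary tree $\mathcal T_x$. Left multiplication by $P$ preserves this tree. Hence $\mathcal T_{hx}=h\mathcal T_x$ is well defined.

Take one copy of a fixed connected diagram for $T^\bullet$ for each $g\in H$. Attach cable $r$ of copy $g$ to leaf $g$ of $\mathcal T_{g(r)}$. Put the diagram of Lemma 4.3 at every internal node, and an epsilon at every root. This diagram is connected. By Lemma 4.2, it realizes

$$\sum_{g\in H}gT=|H|\,T.$$

For $h\in H$, send copy $g$ to copy $hg$ and send $\mathcal T_x$ to $\mathcal T_{hx}$. At each node where the order of the two children is reversed, use the involution of Lemma 4.3. This defines a graph automorphism inducing $h$ on the legs. ∎

## 5 Size Bounds and Applications

*Proof of Theorem 4.* (a) Scale the finitely many vertex tensors and edge forms with spins in $\Sigma$ to have integer coordinates, and discard circles without vertices. A diagram with $N$ vertices has $O(N+n)$ edges. Its value therefore has integer coordinates of size at most $e^{O(N+n)}$. If it realizes $T$, one coordinate has size at least $\operatorname{ht}(T)$. This proves the lower bound.

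For the upper bound, choose a basis $B_1,\dots,B_d$ of the lattice of invariant tensors with integer coordinates. Scale $T$ to coprime integers and write $T=\sum_i a_iB_i$. Then $|a_i|<2^b$ for some $b=O(1+\log\operatorname{ht}(T))$.

Fix linearly independent invariant tensors $z_0,\dots,z_d$ with rational Cartesian entries, in a sufficiently large power $V_1^{\otimes m}$. Let $z^0,\dots,z^d$ be the dual basis of their span for the Euclidean inner product. For $\eta\in\{0,\pm1\}^d$, define rational equivariant maps

$$R_\eta=z_0\otimes z^0+\sum_{i=1}^d z_i\otimes(\eta_iz^0+2z^i),\qquad U=\sum_{i=1}^dB_i\otimes z^i.$$

The map $R_\eta$ sends $z_0+\sum_i x_iz_i$ to $z_0+\sum_i(2x_i+\eta_i)z_i$. Write $(a_1,\dots,a_d)=\sum_{t<b}2^t\eta^{(t)}$ using signed binary digits. Then

$$T=U\,R_{\eta^{(0)}}\cdots R_{\eta^{(b-1)}}\,z_0.$$

The tensors $U$, $R_\eta$ and $z_0$ form a finite list independent of $T$. Realize each once by Theorem 1 and stack the diagrams. This uses $O(b)$ vertices. If $\Sigma\ne\{1\}$, Theorem 2 makes each piece planar, and hence the whole stack.

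(b) In $D_i$, replace each vertex by $\epsilon^\bullet$, and each internal edge by $\delta^\bullet$ with two incoming cables. By connectivity, the result is $\langle D_i\rangle^\bullet$. It is realized with $O(N_i)$ vertices.

On one open cable, insert $\operatorname{diag}(1,c_i,c_i,c_i)$ to obtain $(c_i\langle D_i\rangle)^\bullet$. This insertion is a four-leg spin-1 tensor of height $O(|c_i|)$. By (a), it costs $O(1+\log|c_i|)$ vertices.

Finally, Lemma 4.2 forms the sum with $O(nm)$ further vertices. Connectivity gives $n\le N_i+2$ for every $i$, so $nm=O(\sum_iN_i)$. ∎

*Proof of Corollary 5.* Use real Clebsch–Gordan tensors in the map $\Phi$ of Section 2.3. A fixed right inverse on invariants lifts the given tensor to a real Cartesian invariant of bounded norm. Expand the lift in a fixed rational basis and round its coefficients to multiples of $2^{-b}$. The image under $\Phi$ is rational, has height $O(2^b)$, and has error $O(2^{-b})$. Theorem 4(a) gives the upper bound.

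By the same theorem, diagrams with at most $N$ vertices realize only tensors of height $e^{O(N+1)}$. They therefore give at most $e^{O(N+1)}$ directions. Approximating every unit vector in dimension at least two requires $\Omega(1/\varepsilon)$ directions, which proves optimality.

For the last assertion, approximate the function by a polynomial on an invariant compact set and average over SO(3), as in [2,3]. Each multihomogeneous part of the resulting polynomial is an equivariant multilinear map evaluated on repeated inputs. Approximate each of these maps by one scaled diagram. ∎

*Proof of Corollary 6.* Singlet states are rational and invariant, and both measurement projections are rational and equivariant. This proves necessity.

Conversely, Theorem 1 realizes a rational state of total spin zero by a $\{\frac12,1\}$-diagram. Replace each epsilon by a triangle of spin-$\frac12$ edges, using $\operatorname{tr}(\sigma_i\sigma_j\sigma_k)=2\mathrm i\,\epsilon_{ijk}$. Every vertex now has exactly one spin-1 edge.

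Each spin-1 edge, together with its two vertices, is the triplet projection regarded as a four-qubit state. Prepare this state from two singlets by a triplet outcome on one qubit from each. Then contract every internal spin-$\frac12$ edge by a singlet outcome. The diagram has nonzero value, so this sequence of outcomes has positive probability. ∎

*Proof of Corollary 7.* The class $\mathsf{C_=P}$ consists of the zero sets of $\mathsf{GapP}$ functions [20]. With integer normalizations, the value of a diagram is a sum of exponentially many integers, each computable in polynomial time. It is thus a $\mathsf{GapP}$ function, which proves membership.

A standard complete problem asks whether $\sum_x(-1)^{\phi(x)}=0$ for a Boolean circuit $\phi$. This sum is the value of a tensor network with Boolean wires. The network uses a fixed finite list of integer tensors, for inputs, copying, discarding, NAND and the final sign.

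Encode the two Boolean values by independent rational invariants $z_0,z_1\in V_1^{\otimes4}$ at the outgoing end of each wire, and by their dual basis at the incoming end. Every tensor in the list becomes a rational invariant tensor. Substituting the diagrams of Theorem 1 gives a spin-1 diagram of linear size, whose value is a nonzero scalar times the sum.

If $\Sigma\neq\{1\}$, draw this diagram with polynomially many crossings and remove them as in the proof of Theorem 2. This gives the planar statement. ∎
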